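# The Outlier Spectrum of Learned Features and Exact Scaling Laws after Maximal Gradient Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large gradient step creates outliers in the feature spectrum of a neural network and lowers its test error. At the maximal learning rate, sharp descriptions of both effects have required a second layer with finitely many values. We treat the standard Gaussian second layer, for two-layer networks learning a single-index target. In dimension $d$, with proportional width and sample size, the feature covariance has $(2/\pi^2+o(1))\log d\,\log\log d$ outliers. The constant is the same for five standard activations, all admissible targets and all learning rates. For meromorphic targets, the test error is $n^{-\gamma}+p^{-\gamma}+d/n_0$ up to subpolynomial factors, where $p$ is the width, $n$ the readout sample size and $n_0$ the gradient batch size. The exponent is explicit and varies continuously with the learning rate, although neither the data nor the target contains a power law. For targets with kinks, the error decays only as $\log^{-3}\min(n,p)$, with a constant that we compute. For erf and ReLU networks without biases, the laws extend to any fixed number of steps. With erf, the exponent depends on the first learning rate alone.

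## 1 Introduction

Trained networks differ from random feature models in two visible ways. Their spectra develop long tails (Martin and Mahoney, 2021), and their errors decay as powers of width and sample size. A theory of feature learning should derive both from the training algorithm and say how they are related. We do so here for two-layer networks trained with large gradient steps:

- we count the eigenvalues that leave the bulk, at every polynomial scale;
- we find the rate at which the test error vanishes, with matching upper and lower bounds.

**Models —** We study the network
$$f(x;W,a)=\frac1p\sum_{j=1}^p a_j\,\sigma(w_j^\top x+b_j)\tag{1}$$
on isotropic Gaussian inputs, with labels that depend on a single direction.

**Gradient descent —** Ba et al. (2022) showed that the first gradient on $W$ is close to rank one. At the maximal update scale, where every neuron moves by order one, they obtained upper bounds on the test error for certain targets. Below that scale, Moniri et al. (2023) found a finite number of feature spikes, which diverges as the maximal scale is approached. Young et al. (2026), Moniri and Hassani (2026) and Lobo et al. (2026) developed the sub-maximal theory for structured inputs, for two steps and for the induced kernel, respectively.

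At the maximal scale, Cui et al. (2024) computed the test error with the replica method. Dandi et al. (2024), our starting point, proved a deterministic equivalent when the second layer is drawn from a finite vocabulary. In that setting finitely many outliers diverge, and the test error is determined up to an additive $o(1)$. They observed that a richer vocabulary improves generalization, and asked how the outliers recombine with the bulk when it becomes continuous. As we show, the number of outliers then diverges and the error tends to zero, so both questions become questions about rates.

**Summary of main results —**

- The number of outliers is asymptotic to $\frac2{\pi^2}\log d\log\log d$, or half of this without biases. They are uniformly spread on a logarithmic scale between the bulk and order $d$ (Theorem 4.2).
- For meromorphic links we obtain an exact scaling law (Theorem 4.4). For a tanh target the exponent is $\frac4\pi\arcsin(\pi\theta/2)$ until it saturates at $1$, where $\theta$ is proportional to the learning rate.
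- For every Lipschitz link, the network acts as an ideal low-pass filter in an explicit coordinate (Theorem 4.5). This gives the exact error for a ReLU target.
- For bias-free erf and ReLU networks, these laws persist after any fixed number of steps, with an explicit rule for updating $\theta$ (Theorem 4.6).

### Further related works

**Feature learning –** Damian et al. (2022) and Dandi et al. (2023) study which directions and polynomials large steps can learn. We ask how well the link function is learned once its direction is found.

**Scaling laws –** Bordelon et al. (2024), Ren et al. (2025) and Defilippis et al. (2025) derive scaling laws with feature learning. Their exponents come from power laws assumed in the data or the target. Ours come from the Gaussian tail of the initialization and the complex singularities of the link.

**Tools –** We use several classical ideas: the dimension count for time- and band-limited functions (Landau and Pollak, 1962), approximation after a conformal map to a strip (Stenger, 1993), and sampling of integral representations (Bach, 2017). We also use leave-one-out bounds for ridge regression (Zhang, 2003; Mourtada and Rosasco, 2022) and the regularizing effect of high-degree components (Ghorbani et al., 2021). Logarithmic rates are familiar from Gaussian deconvolution (Fan, 1991). Ming and Yu (2025) prove convergence rates for one-dimensional random feature methods.

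## 2 Notations and Setting

Samples are independent copies of $(x,y)$, with $x\sim\mathcal N(0,I_d)$, $y=g(w^{\star\top}x)$ and $\|w^\star\|=1$. We write $Z$ for a standard Gaussian variable, $\varphi$ for its density, and $\|\cdot\|_2$ for the Gaussian $L^2$ norm. For a vector $a\in\mathbb R^p$, put $|a|^2=p^{-1}\sum_ja_j^2$. Training has two stages.

1. The first layer takes $T$ gradient steps on the square loss, with step sizes $\eta_kp$:
$$w_j^{k+1}=w_j^k+\eta_ka_j^0\,\hat{\mathbb E}\big[(y-f(x;W^k,a^0))\,\sigma'(w_j^{k\top}x+b_j)\,x\big].$$
Here $\hat{\mathbb E}$ averages over a fresh batch of size $n_0$. The numbers $T$ and $\eta_k>0$ do not depend on $d$. **Unless stated otherwise, $T=1$.**
2. With $W=W^T$ and $f_a=f(\cdot;W,a)$, the readout is fitted on a fresh set $\mathcal D_1$ of $n$ samples:
$$\hat a=\arg\min_a\sum_{\mu\le n}(y_\mu-f_a(x_\mu))^2+\lambda|a|^2 .$$

The feature matrix is $\Phi=(\sigma(w_j^\top x_\mu+b_j))_{\mu,j}\in\mathbb R^{n\times p}$. The risk of a readout is $R(a)=\mathbb E(y-f_a(x))^2$. The generalization error is $\varepsilon_{\rm gen}=\mathbb E_{\mathcal D_1}R(\hat a)$, which is random through $W$ and $b$.

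**Assumption 2.1 (Initialization).** The $w_j^0$ are uniform on the unit sphere and $a_j^0\sim\mathcal N(0,1)$. All parameters are independent.

**Assumption 2.2 (High-dimensional regime).** For some $c\in(0,1/2)$, as $d\to\infty$,
$$d^c\le p\le d/c,\qquad d^c\le n\le d^{1/c},\qquad d^{1+c}\le n_0\le d^{1/c},\qquad \log\lambda=o(\log d).$$

**Assumption 2.3 (Activation and link).** The link $g$ is Lipschitz, $\mathbb Eg(Z)=0$ and $c_\star=\mathbb Eg'(Z)>0$. One of the following holds.

- **(I)** The biases are uniform on $[-1,1]$, and $\sigma$ is ReLU, tanh, erf, softplus or ELU.
- **(II)** There are no biases. Either $\sigma=\mathrm{erf}$ and $g$ is odd, or $\sigma=\mathrm{ReLU}$ and $g$ is even plus linear.

The sign of $c_\star$ is a convention. The parity condition in (II) is that of the network itself.

Let $F_s(y)=\mathbb E\sigma(y+sZ)$ and $F=F_1$. Set $\nu=3/2$ for erf and $\nu=1$ otherwise. The *effective learning rate* is
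$$\theta=\frac{\eta_0c_\star}{\sqrt\nu}\max_bF'(b),\tag{2}$$
with the maximum taken over the support of the biases.

Put $L=\log d$ and $N=\min(n,p)$. "W.h.p." means with probability tending to one. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\epsilon>0$ we have $|X|\le d^\epsilon Y$ w.h.p. We write $X\approx Y$ if $X\prec Y$ and $Y\prec X$.

## 3 Asymptotics of the Gradient Steps

Given a unit vector $\hat v$, decompose the trained weights as $w_j=m_j\hat v+w_j^\perp$ with $w_j^\perp\perp\hat v$. Let $s_j=\|w_j^\perp\|$, and let $W^\perp$ have rows $w_j^\perp$. We need functions $m,s$ such that
$$\max_j\Big(|m_j-m(a_j^0,b_j)|+\big|s_j-|s(a_j^0,b_j)|\big|\Big)\prec p^{-1/2}.\tag{3}$$
The first lemma refines the spiked approximations of Ba et al. (2022) and Dandi et al. (2024) to this accuracy.

**Lemma 3.1 (One step).** Let $v=\hat{\mathbb E}[yx]$ and $\hat v=v/\|v\|$.

1. Estimate (3) holds with
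$$m(\zeta,b)=\eta_0\|v\|F'(b)\,\zeta,\qquad s(\zeta,b)^2=1+\eta_0^2\zeta^2\frac d{n_0}\|g\|_2^2\operatorname{Var}\sigma'(Z+b).$$
2. W.h.p. $\|W^\perp\|_{\rm op}\le C$. Moreover $\max_j\|w_j^\perp-w_j^0\|\prec d^{-c/2}$.
3. In probability, $\|v\|\to c_\star$. W.h.p. $w^\star=\sqrt{1-\delta^2}\,\hat v+\delta e$, where $e\perp\hat v$ is a unit vector and $\delta^2\asymp d/n_0$.

For several steps in case (II), we use a recursion of mean-field type (Mei et al., 2018). Let $\zeta,\kappa,Z$ be independent standard Gaussians. Start from $m^{(0)}=0$, $s^{(0)}=1$, and set
$$\rho_k(\kappa)=g(\kappa)-\mathbb E_{\zeta,Z}\big[\zeta\,\sigma(m^{(k)}(\zeta)\kappa+s^{(k)}(\zeta)Z)\big],\qquad \Psi_k(m,s)=\mathbb E\big[\rho_k(\kappa)\sigma'(m\kappa+sZ)\,(\kappa,Z)\big],$$
$$(m^{(k+1)},s^{(k+1)})(\zeta)=(m^{(k)},s^{(k)})(\zeta)+\eta_k\zeta\,\Psi_k\big(m^{(k)}(\zeta),s^{(k)}(\zeta)\big).\tag{4}$$

For erf, put $\theta_T=\theta$. For ReLU, put $\bar m_1^\pm=\theta$, $\bar s_1^\pm=1$ and
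$$\bar m_{k+1}^\pm=\bar m_k^\pm+\eta_k\mathbb E[\rho_k(\kappa)\kappa\mathbf 1_{\pm\kappa>0}],\qquad \bar s_{k+1}^\pm=\bar s_k^\pm\Big(1\pm\frac{\eta_k\rho_k(0)}{\sqrt{2\pi}\,\bar m_k^\pm}\Big),\qquad\theta_T=\max_\pm\frac{\bar m_T^\pm}{\bar s_T^\pm}.\tag{5}$$

**Assumption 3.2 (Several steps).** Case (II) holds, $n\asymp p\asymp d$ and $n_0\ge d^2$. For ReLU, we also require $\bar m_k^\pm>0$ and $\inf_\zeta s^{(k)}(\zeta)>0$ for $1\le k\le T$.

The ReLU condition holds whenever $\eta_1,\dots,\eta_{T-1}$ are small enough. For erf the learning rates are arbitrary.

**Lemma 3.3 (Several steps).** Under Assumption 3.2, (3) holds with $\hat v=w^\star$, $m=m^{(T)}$ and $s=s^{(T)}$, and $\|W^\perp\|_{\rm op}\prec1$. The function $s$ is bounded. The function $U=m/\sqrt{s^2+\nu-1}$ vanishes at $0$ and is $C^1$ with polynomially bounded derivative. The ratio $U(\zeta)/\zeta$ has positive limits at $\pm\infty$, the larger of which is $\theta_T$.

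## 4 Main Results

**The learned coordinate –** All our results are governed by one change of variables.

**Definition 4.1.** Let $\kappa(t)=\sinh(t)/\theta$. For $0<h<\pi/2$, let $\Omega_h$ be the image of the strip $|\operatorname{Im}t|\le h$ under this map. The operator
$$\mathcal Uf(t)=f(\kappa(t))\sqrt{\varphi(\kappa(t))\,\kappa'(t)}$$
is an isometry from Gaussian $L^2$ onto $L^2(dt)$. Let $P_\Lambda$ be the projection onto Fourier frequencies in $[-\Lambda,\Lambda]$, and put
$$\mathcal T(\Lambda)=\|(1-P_\Lambda)\,\mathcal Ug\|^2_{L^2(dt)} .$$

**Spectrum –** Let $\mathcal N(\tau)$ be the number of eigenvalues of $\Phi^\top\Phi/n$ larger than $\tau$.

**Theorem 4.2 (Outliers).** Suppose $n\asymp p\asymp d$. There is a constant $C_0$ such that, if $\tau\ge C_0$ and $\log\tau/\log d\to\omega\in[0,1)$, then in probability
$$\frac{\mathcal N(\tau)}{\log d\,\log\log d}\longrightarrow\begin{cases}2(1-\omega)/\pi^2&\text{in case (I)},\\ (1-\omega)/\pi^2&\text{in case (II)}.\end{cases}$$

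**Generalization error –** We begin with analytic links.

**Definition 4.3.** The link is *meromorphic* if, for each $h<\pi/4$, there is a nonzero polynomial $q$ such that $qg'$ extends holomorphically to $\Omega_h$ and is $O(e^{C|\kappa|})$ there. Its *exponent* is
$$\gamma=\frac4\pi\min_z\big|\operatorname{Im}\operatorname{arcsinh}(\theta z)\big|,$$
where $z$ ranges over the poles of $g'$ in $\bigcup_{h<\pi/4}\Omega_h$. If there are none, $\gamma=1$.

This class includes tanh, arctan, erf, sin and centered softplus.

**Theorem 4.4 (Scaling law).** For a meromorphic link,
$$\min_aR(a)\approx p^{-\gamma}+\frac d{n_0},\qquad\qquad \varepsilon_{\rm gen}\prec n^{-\gamma}+p^{-\gamma}+\frac d{n_0}.$$
The second relation also holds with $\approx$ if $\gamma<1$ or $p=O(n)$.

For rougher links we can determine the error more precisely.

**Theorem 4.5 (Low-pass law).** Let $g$ be any link allowed by Assumption 2.3, and let $\lambda\ge\log^3d$. For all $\epsilon\in(0,2/\pi)$ and $K>0$, w.h.p.
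$$\mathcal T\big((\tfrac2\pi+\epsilon)\log N\big)-L^{-K}\le\varepsilon_{\rm gen}\le(1+\epsilon)\,\mathcal T\big((\tfrac2\pi-\epsilon)\log N\big)+L^{-K}.$$
The same bounds hold for $\min_aR(a)$, with $p$ in place of $N$.

**Theorem 4.6 (Any fixed number of steps).** Under Assumption 3.2, replace $\theta$ by $\theta_T$ in Definitions 4.1 and 4.3. Then Theorem 4.2 holds for $\omega\in(0,1)$, and Theorem 4.5 holds for $\varepsilon_{\rm gen}$. For meromorphic links, $\varepsilon_{\rm gen}\prec d^{-\gamma}$, and $\varepsilon_{\rm gen}\approx d^{-\gamma}$ if $\gamma<1$.

**Interpretation and proof sketch –** Given $\kappa=\hat v^\top x$, the part $w_j^\perp$ of a neuron acts as noise. The conditional mean of the feature is the smoothed function
$$\bar\phi_j(\kappa)=F_{s_j}(m_j\kappa+b_j).$$
Fine detail can therefore come only from the rare neurons with large $|a_j^0|$.

In the complex plane, the Gaussian growth of $F$ competes with the Gaussian tail of $a^0$. The two balance on the boundary of $\Omega_{\pi/4}$. We prove that readouts of norm $M$ produce essentially the holomorphic functions of size $M$ on this domain.

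A frequency $\xi$ in the variable $t$ thus requires $M^2=e^{\pi|\xi|/2}$. Finite width and sample size penalize this by $M^2/N$, so the bandwidth is $\Lambda=\frac2\pi\log N$. The samples fill an interval of length $\log\log d$ in $t$, which carries $\frac\Lambda\pi\log\log d$ band-limited modes. These are the outliers. A pole at height $h$ in the strip leaves an error $e^{-2h\Lambda}=N^{-4h/\pi}$.

## 5 Consequences of the Main Results

**The learning rate sets the scaling exponent –** The poles of tanh closest to the real axis are $\pm i\pi/2$, so Theorem 4.4 gives the following.

**Corollary 5.1.** Let $g=\tanh$, $n\asymp p\asymp d$ and $n_0\ge d^2$. In case (I), and in case (II) with erf, $\varepsilon_{\rm gen}\approx d^{-\gamma}$, where
$$\gamma=\begin{cases}\frac4\pi\arcsin\frac{\pi\theta}2,&\theta\le\sqrt2/\pi,\\[2pt] 1,&\theta\ge\sqrt2/\pi.\end{cases}$$

The limit in Theorem 4.2 does not involve $\theta$. Networks with the same leading-order outlier spectrum can therefore have any scaling exponent in $(0,1]$.

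**Later steps –** For erf, no fixed amount of further training changes the exponent. Replacing one step of size $\eta$ by $T$ steps of size $\eta/T$ divides $\theta$ by $T$, and makes the exponent for tanh arbitrarily small. The reason is that neurons with large $|a_j^0|$ saturate after the first step and then hardly move.

ReLU neurons do not saturate. In (5), $\rho_1(\kappa)=g(\kappa)-\theta\kappa/2$. The derivatives of $\bar m_2^\pm/\bar s_2^\pm$ at $\eta_1=0$ therefore average to $c_\star(4-\eta_0)/8$. If $\eta_0<4$, a small second step strictly increases the effective learning rate. For the centered softplus target this raises the exponent $\frac4\pi\arcsin(\pi\theta_T)$, as long as it is below $1$.

**Kinks are learned logarithmically slowly –**

**Corollary 5.2.** Let $g(\kappa)=g_0(\kappa)+\sum_iJ_i(\kappa-\kappa_i)_+$, with finitely many distinct $\kappa_i$ and with $g_0'$ Lipschitz. If $\lambda\ge\log^3d$, then in probability
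$$\varepsilon_{\rm gen}\log^3N\longrightarrow\frac{\pi^2}{24}\sum_iJ_i^2\,\varphi(\kappa_i)\,(\kappa_i^2+\theta^{-2})^{3/2}.$$

For a bias-free ReLU network learning one centered ReLU neuron, $\theta=\eta_0/4$ and the limit is $4\sqrt2\,\pi^{3/2}/(3\eta_0^3)$.

**The role of the second layer –** A large vocabulary does not by itself give a power law. The tail of the second layer is what matters.

**Corollary 5.3.** Replace the law of $a_j^0$ by any centered law on a fixed bounded interval, discrete or continuous. For $g=\tanh$, every $\eta_0$ and every $\epsilon>0$, w.h.p. $\min_aR(a)\ge d^{-\epsilon}$.

## 6 Conclusions and Limitations

With a Gaussian second layer, a single bandwidth determines both the outlier spectrum and the learning curve after a maximal update. The learning rate enters through a change of coordinates. This is why it changes the scaling exponent and not the leading number of outliers.

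We assume Gaussian inputs, a single index and noiseless labels. The corrections to our asymptotics may decay slowly, and we make no claim about moderate sizes. We do not locate individual outliers or derive the bulk density. The results for several steps require large batches and case (II). Bias-free tanh networks, and a number of steps growing with $d$, remain open.

# Supplementary material

## A Structure of the Appendix

Appendix B contains analytic preliminaries. Appendix C proves Lemmas 3.1 and 3.3. Appendix D identifies the functions that the features can express. Appendix E proves Theorem 4.2, and Appendix F proves the remaining results.

Constants $C,c'>0$ may change from line to line and depend on fixed parameters such as $h$. A quantity is *negligible* if it is $O(d^{-K})$ for every $K$. We fix $D=\lceil L/\sqrt{\log L}\rceil$, so that $C^D\prec1$ and $C^D/\sqrt{D!}$ is negligible. Let $G(y)=e^{-y^2/2}$. A function is holomorphic on a closed set if it is holomorphic on a neighbourhood of it.

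## B Preliminaries

Separating the real and imaginary parts of $\sinh t$ gives
$$X+iY\in\Omega_h\iff\theta^2Y^2\le\sin^2h+\theta^2X^2\tan^2h.\tag{6}$$
On $\Omega_h$ we have $|\cosh t|\asymp1+|\kappa|$. If $h<\pi/4$, we also have $\operatorname{Re}\kappa^2\ge c'|\kappa|^2-C$.

**Lemma B.1 (Activations).**

1. Let $r^2=s^2+\nu-1$ range over a compact subset of $(0,\infty)$. Then $F_s$ is entire, and for $w=X+iY$,
$$|F_s(w)|\le C(1+|w|)^2\exp\big((Y^2-X^2)_+/2r^2\big).$$
2. $G(y/\sqrt\nu)$ is a finite linear combination of functions $F^{(l)}(y+z)$ with $z\in\mathbb C$.

*Proof.* (1) Let $\sigma_0=\operatorname{sign}$ for erf and $\sigma_0=\sigma$ otherwise. Then
$$F_s(w)=(2\pi r^2)^{-1/2}\int\sigma_0(y)e^{-(y-w)^2/2r^2}dy.$$
On each half-line, $\sigma_0$ extends holomorphically, with linear growth, to the sector of half-angle $\pi/4$ around that half-line. By reflection and conjugation, assume $X,Y\ge0$.

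For $y\le0$ we have $-\operatorname{Re}(y-w)^2\le Y^2-X^2-y^2$. Deform the positive half-line into the segment $y=(1+i)u$, $0\le u\le Y$, followed by the ray $y=u+iY$, $u\ge Y$. On the segment,
$$-\operatorname{Re}(y-w)^2=(Y-X)(Y+X-2u)\le(Y^2-X^2)_+.$$
On the ray this quantity equals $-(u-X)^2$. Integrating over the three pieces proves the bound.

(2) We have $F''=\varphi$ for ReLU, $F''-F'''=\varphi$ for ELU, and $F'\propto G(\cdot/\sqrt\nu)$ for erf. For tanh, $\widehat{\sigma'}(\xi)=\pi\xi/\sinh(\pi\xi/2)$, which gives
$$F(y+i\pi/2)-F(y-i\pi/2)=2\pi i\varphi(y).$$
For softplus, $\widehat{\sigma''}(\xi)=\pi\xi/\sinh(\pi\xi)$, which gives $F'(y+i\pi)-F'(y-i\pi)=2\pi i\varphi(y)$. ∎

The next lemma is the source of universality across activations. Biases in any fixed interval reproduce complex shifts and derivatives at subpolynomial cost.

**Lemma B.2 (Extrapolation in the bias).** Fix an interval $I\subset[-1,1]$ and $i\in\{0,1\}$. Let $\vartheta:I\to[0,d^{-c/2}]$ be continuous. For large $d$, there is a real $\psi$, depending continuously on $\vartheta$, such that $\|\psi\|_{L^2(I)}\le C^D$ and
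$$\sup_{y\in\mathbb R}\Big|\int_I\psi(b)F_{\sqrt{1+\vartheta(b)}}(y+b)\,db-G^{(i)}(y/\sqrt\nu)\Big|\le\frac{C^D}{\sqrt{D!}}.$$

*Proof.* For real $y$ and $k\ge1$,
$$|F^{(k)}(y)|=|\mathbb E\,\sigma'(y+Z)\mathrm{He}_{k-1}(Z)|\le C\sqrt{k!}.$$
By Lemma B.1(2) and Taylor expansion, $G^{(i)}(y/\sqrt\nu)=\sum_k\beta_kF^{(k)}(y)/k!$ with $|\beta_k|\le C^{k+1}$. Taking real parts, we may assume the $\beta_k$ are real. The terms with $k>D$ contribute at most $C^D/\sqrt{D!}$.

Put $Q_k(b)=\mathbb E(b+\sqrt{\vartheta(b)}Z)^k$. Taylor's theorem gives
$$F_{\sqrt{1+\vartheta(b)}}(y+b)=\mathbb EF\big(y+b+\sqrt{\vartheta(b)}Z\big)=\sum_{k\le D}Q_k(b)\frac{F^{(k)}(y)}{k!}+O\Big(\frac{C^D}{\sqrt{D!}}\Big).$$
It therefore suffices to solve $\int_I\psi Q_k=\beta_k$ for $k\le D$.

Expansion in Legendre polynomials shows that $\|\sum_{k\le D}u_kb^k\|_{L^2(I)}\ge C^{-D}\|u\|$ for all $u\in\mathbb R^{D+1}$. Since $|Q_k(b)-b^k|\le C^Dd^{-c/4}$, the same bound holds with $Q_k$ in place of $b^k$, after enlarging $C$. The minimum-norm solution thus has norm at most $C^D$. ∎

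For $0<\beta<\beta'$, put $t_1=\frac{\beta+\beta'}2\log L$ and $t_2=\beta'\log L$. Define the entire window
$$\chi(t)=\sqrt{D/\pi}\int_{-t_1}^{t_1}e^{-D(t-u)^2}du.$$
On the real line $0\le\chi\le1$, and $1-\chi$ is negligible on $|t|\le\beta\log L$. For $|\operatorname{Im}t|\le\pi/2$,
$$|\chi(t)|\le\exp\big(3D-D(|\operatorname{Re}t|-t_1)_+^2\big).\tag{7}$$
This bound is $\prec1$ everywhere and negligible for $|\operatorname{Re}t|\ge t_2$. Let $\chi_0=\chi\mathbf 1_{|t|\le t_2}$, viewed as a function of $\kappa$.

**Lemma B.3 (Localization).** Let $0<h\le h'<\pi/2$ and $0\le\Lambda\le CL$. Let $f$ be real on $\mathbb R$. Suppose $f(\kappa(t))$ is holomorphic and bounded by $M_0$ on the rectangle $|\operatorname{Re}t|\le t_2$, $|\operatorname{Im}t|\le h$. Then there is $\tilde f$, holomorphic on $\Omega_{h'}$ and real on $\mathbb R$, such that
$$|\tilde f(\kappa)|\prec M_0e^{\Lambda(h'-h)}(1+|\kappa|)^{-6}\ \text{ on }\Omega_{h'},\qquad\|\tilde f-\chi_0f\|_2\prec M_0e^{-\Lambda h}.$$
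If $f$ is even or odd, so is $\tilde f$.

*Proof.* Let $H(t)=\chi(t)f(\kappa(t))\cosh^6t$ on $[-t_2,t_2]$, and zero elsewhere. Move the contour of its Fourier integral to the top or bottom of the rectangle. By (7), for every $K$,
$$|\hat H(\xi)|\prec M_0\big(e^{-h|\xi|}+d^{-K}/(1+|\xi|)\big).$$
Set $\tilde f(\kappa(t))=P_\Lambda H(t)/\cosh^6t$. Fourier inversion gives the first bound. Plancherel's theorem gives the second, because $\varphi(\kappa(t))\kappa'(t)$ is bounded. ∎

**Lemma B.4 (Tropp, 2016).** Let $S$ be a sum of independent centered $d_1\times d_2$ matrices $S_\mu$. Put $V=\max(\|\mathbb ESS^\top\|_{\rm op},\|\mathbb ES^\top S\|_{\rm op})$ and $K=4(1+2\lceil\log(d_1+d_2)\rceil)$. Then
$$(\mathbb E\|S\|_{\rm op}^2)^{1/2}\le\sqrt{KV}+K\big(\mathbb E\max_\mu\|S_\mu\|_{\rm op}^2\big)^{1/2}.$$

## C Spiked approximation

We use the following standard facts. W.h.p. $\max_j|a_j^0|\le L$, and $|a^0|$, $\|W^0\|_{\rm op}$ and $\|\hat{\mathbb E}xx^\top\|_{\rm op}$ are bounded. The inner product of $w_j^0$ with an independent unit vector is $O_\prec(d^{-1/2})$, simultaneously for polynomially many such pairs.

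### C.1 Proof of Lemma 3.1

Let $f_0=f(\cdot;W^0,a^0)$. Let $\varsigma_j(x)=\sigma'(w_j^{0\top}x+b_j)-F'(b_j)$, which is bounded and centered. Then
$$w_j^1=w_j^0+\eta_0a_j^0\big(F'(b_j)(v-v')+\Delta_j-\Delta_j'\big),\tag{8}$$
where $v'=\hat{\mathbb E}[f_0x]$, $\Delta_j=\hat{\mathbb E}[y\varsigma_jx]$ and $\Delta_j'=\hat{\mathbb E}[f_0\varsigma_jx]$. The $a_j^0$ are independent, centered and sub-Gaussian. Hence the maximum of $|f_0|$ over the batch and the $L^4$ norm of $f_0$ are $O_\prec(p^{-1/2})$. It follows that $\|v'\|+\max_j\|\Delta_j'\|\prec p^{-1/2}$.

*Part 3.* The law of large numbers gives $v^\top w^\star\to c_\star$. Given the values $w^{\star\top}x_\mu$, the orthogonal part of $v$ has law $\mathcal N(0,\hat{\mathbb E}[y^2]I_{d-1}/n_0)$. The claims follow.

*Part 1.* The law of $(w^{\star\top}x,w_j^{0\top}x)$ has $\chi^2$-divergence $O_\prec(1/d)$ from the product law. Use Cauchy–Schwarz, the identities $\mathbb Ey=\mathbb E\varsigma_j=0$, and concentration of scalar averages. Uniformly in $j$, each of
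$$\hat{\mathbb E}[y\varsigma_jw^{\star\top}x],\quad\hat{\mathbb E}[y\varsigma_jw_j^{0\top}x],\quad\hat{\mathbb E}[y^2\varsigma_j],\quad\hat{\mathbb E}[y^2\varsigma_j^2]-\|g\|_2^2\,\mathbb E\varsigma_j^2$$
is $O_\prec(d^{-1/2})$. The same holds with $\mathbb E$ in place of $\hat{\mathbb E}$.

Condition on the projections of the inputs onto $\operatorname{span}(w^\star,w_j^0)$. The remaining coordinates of $(v,\Delta_j)$ are $d-2$ independent centered Gaussian pairs with covariance $n_0^{-1}\hat{\mathbb E}[y^2(1,\varsigma_j)^\top(1,\varsigma_j)]$. Therefore, uniformly in $j$,
$$|w_j^{0\top}\Delta_j|+|v^\top\Delta_j|+\Big|\|\Delta_j\|^2-\frac d{n_0}\|g\|_2^2\,\mathbb E\varsigma_j^2\Big|\prec d^{-1/2}.$$
The vector $v$ is independent of $W^0$. Substitution in (8) now gives part 1 and the second claim of part 2.

*The operator norm.* Let $H_\ell$ be the diagonal matrix of the $\ell$-th normalized Hermite coefficients of the $\varsigma_j$. Schur's inequality for Hadamard products gives
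$$\mathbb E\varsigma\varsigma^\top=\sum_{\ell\ge1}H_\ell(W^0W^{0\top})^{\odot\ell}H_\ell\preceq\|W^0\|_{\rm op}^2\sum_\ell H_\ell^2\preceq CI.$$
Since $\|\varsigma\|^2\le Cp$, Lemma B.4 gives $\|\hat{\mathbb E}\varsigma\varsigma^\top\|_{\rm op}\prec1$. The matrix with rows $\Delta_j'$ thus has norm $O_\prec(p^{-1/2})$.

Next, $\mathbb E[y^2\|\varsigma\|^2xx^\top]$ and $\mathbb E[y^2\|x\|^2\varsigma\varsigma^\top]$ have norm $O_\prec(d)$. For the latter, truncate at $y^2\|x\|^2\le L^2d$. By Lemma B.4, the matrix $\Delta$ with rows $\Delta_j$ satisfies $\|\Delta-\mathbb E\Delta\|_{\rm op}\prec\sqrt{d/n_0}$.

Row $j$ of $\mathbb E\Delta$ is a combination of $w^\star$ and $w_j^0$ with coefficients $O_\prec(d^{-1/2})$. After projection orthogonal to $\hat v$, the norm of $\mathbb E\Delta$ is $O_\prec(\delta+d^{-1/2})$. All these terms remain $o(1)$ after multiplication by $\operatorname{diag}(a^0)$.

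Finally, $\mathbb E[f_0x]=p^{-1}\sum_ja_j^0F'(b_j)w_j^0$ has norm at most $Cp^{-1/2}$, and $v'$ differs from it by $O_\prec(\sqrt{d/(pn_0)})$. The rank-one term containing $v'$ in (8) therefore has bounded norm w.h.p. ∎

### C.2 Proof of Lemma 3.3

*The recursion.* We argue by induction on $k$. Each $\rho_k$ is Lipschitz. The map $\Psi_k$ is bounded and $C^1$ with bounded gradient, on $s\ge c'$ in the ReLU case. Hence $m^{(k)}$ and $s^{(k)}$ grow at most linearly and have polynomially bounded derivatives. Also $m^{(k)}(0)=0$. Since $\rho_0=g$, we have $m^{(1)}=\sqrt\nu\theta\zeta$ and $s^{(1)}=1$.

For erf, $\rho_k$ is odd, so $|\rho_k(\kappa)|\le C|\kappa|$. Moreover,
$$\Psi_k(m,s)=\mathbb E\big[\rho_k(\kappa)\,(\kappa F_s'(m\kappa),\,sF_s''(m\kappa))\big].$$
For bounded $s$ we have $|F_s'(y)|+|F_s''(y)|\le Ce^{-c'y^2}$, and so $\|\Psi_k\|\le C/(1+m^2)$. By induction,
$$|m^{(k)}-\sqrt\nu\theta\zeta|+|s^{(k)}-1|\le C/(1+|\zeta|).$$
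Therefore $U(\zeta)=\theta\zeta+O(1)$.

For ReLU,
$$\Psi_k(m,s)=\mathbb E\big[\rho_k(\kappa)\,(\kappa\mathbf 1_{m\kappa+sZ>0},\,\varphi(m\kappa/s))\big].$$
As $m/s\to\pm\infty$, the first coordinate tends to $\mathbb E[\rho_k\kappa\mathbf 1_{\pm\kappa>0}]$. The second equals $(s/|m|)(\rho_k(0)/\sqrt{2\pi}+o(1))$. By induction, $m^{(k)}/\zeta\to\bar m_k^\pm$ and $s^{(k)}\to\bar s_k^\pm$ as $\zeta\to\pm\infty$.

As long as $m^{(k)}/\zeta\in[\theta/2,2\theta]$ and $s^{(k)}\in[1/2,2]$, the same formula bounds the increments of both quantities by $C\eta_k$, uniformly in $\zeta$. This proves the remark after Assumption 3.2.

*The finite network.* Let $\tilde w_j$ be the normalized projection of $w_j^0$ orthogonal to $w^\star$. Put
$$w_j^{\circ}=m^{(k)}(a_j^0)w^\star+s^{(k)}(a_j^0)\tilde w_j,\qquad e_k=\max_j\|w_j^k-w_j^\circ\|.$$
We show by induction that $e_k\prec d^{-1/2}$. This holds for $k=0$.

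If it holds for $k$, then $y-f(x;W^k,a^0)$ is within $O_\prec(d^{-1/2})$ of $\rho_k(w^{\star\top}x)$ in $L^2$. Three errors contribute:

- Replacing $w_j^k$ by $w_j^\circ$ costs $O_\prec(e_k)$.
- Taking the conditional mean given $w^{\star\top}x$ costs $O_\prec(p^{-1/2})$, by the Gaussian Poincaré inequality.
- Replacing the average over the $a_j^0$ by an expectation costs $O_\prec(p^{-1/2})$.

Each coordinate of a batch gradient is an average of $n_0$ independent terms whose moments are $O_\prec(1)$. The sampling error is thus $O_\prec(\sqrt{d/n_0})$, uniformly in $j$.

The population gradient $\mathbb E[r(x)\sigma'(w^\top x)x]$ is Lipschitz in $r\in L^2$. For $r=\rho_k(w^{\star\top}\cdot)$ it is also Lipschitz in $w$. For erf this follows because $\sigma''$ is bounded. For ReLU it holds on $\|w\|\ge c'$: change variables by the planar rotation taking the direction of $w$ to that of $w'$, and use that $\rho_k$ is Lipschitz.

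At $w=w_j^\circ$, this gradient lies in the span of $(w^\star,\tilde w_j)$ and has coordinates $\Psi_k$. Comparison with (4) gives $e_{k+1}\prec d^{-1/2}$. This proves (3), and $\|W^\perp\|_{\rm op}\le C+\sqrt p\,e_T\prec1$. ∎

## D The learned function space

By Lemmas 3.1 and 3.3, the following properties hold w.h.p. for $|\zeta|\le L^2$ and every fixed $\epsilon>0$. Here $U=m/\sqrt{s^2+\nu-1}$. For several steps, read $\theta_T$ for $\theta$ and set $\delta=0$.

- **(P1)** Estimate (3) holds and $\|W^\perp\|_{\rm op}\prec1$. The functions $m,s$ are independent of $(a_j^0,b_j)_j$.
- **(P2)** We have $|m|\le C(1+|\zeta|)$, $\ 1/C\le s^2+\nu-1\le C$, and $|U|\le(\theta+\epsilon)|\zeta|+C_\epsilon$.
- **(P3)** In case (II), $U$ is $C^1$, $U(0)=0$, $|U'|\le L^C$, and $U(\zeta)/\zeta\ge c'$ for $|\zeta|\ge C$. On at least one of the two half-lines, $|U(\zeta)|\ge(\theta-\epsilon)|\zeta|-C_\epsilon$.

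Let $\bar f_a=p^{-1}\sum_ja_j\bar\phi_j$ be the conditional mean of $f_a$ given $\kappa=\hat v^\top x$. The Gaussian Poincaré inequality and the Lipschitz property of $g$ give, for all $a$,
$$\|f_a-\bar f_a\|_2\le C\|W^\perp\|_{\rm op}\frac{|a|}{\sqrt p},\qquad\|g-\bar f_a\|_2\le R(a)^{1/2}+C\delta.\tag{9}$$

**Proposition D.1 (Analyticity).** For $h<\pi/4$, uniformly over $\kappa\in\Omega_h$ and $a\in\mathbb R^p$,
$$\frac1p\sum_j|\bar\phi_j(\kappa)|^2\prec(1+|\kappa|)^4,\qquad|\bar f_a(\kappa)|\prec|a|(1+|\kappa|)^2.$$

*Proof.* Let $\kappa=X+iY$. Since $\tan h<1$ and $|b_j|\le1$, (6) gives
$$m_j^2Y^2-(m_jX+b_j)^2\le m_j^2\sin^2h/\theta^2+C.$$
Combine this with Lemma B.1(1), (P1) and (P2). Since $\sin^2h<1/2$, there is $\beta<1/2$ such that
$$|\bar\phi_j(\kappa)|^2\le L^C(1+|\kappa|)^4e^{\beta(a_j^0)^2}.$$
The last factor has finite mean. Markov's inequality gives the first claim, and Cauchy–Schwarz gives the second. ∎

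**Proposition D.2 (Synthesis).** Let $\pi/4<h<\pi/2$. Let $f$ be deterministic, real on $\mathbb R$ and holomorphic on $\Omega_h$, with $|f|\le M(1+|\kappa|)^{-6}$ there. Both $f$ and $M$ may depend on $d$. In case (II), assume that $f$ is odd for erf and even for ReLU. Then there is a readout $a$, independent of $\mathcal D_1$, such that
$$|a|\prec M,\qquad\|f_a-f(\hat v^\top\cdot)\|_2\prec M/\sqrt p.$$
This holds simultaneously for $L^{O(1)}$ functions. For ReLU in case (II), it also holds for $f(\kappa)=\kappa$ with $M=1$.

*Proof.* **Step 1: a mixture of Gaussians.** By (6), there is $\theta'<\theta$ such that $\{\operatorname{Re}(1+2\theta'^2\kappa^2)\ge0\}\subset\Omega_h$. Split $f$ into even and odd parts:
$$f(\kappa)=H_0(w)+\kappa H_1(w),\qquad w=1+2\theta'^2\kappa^2.$$
Both $H_i$ are holomorphic on $\operatorname{Re}w\ge0$ and bounded by $CM(1+|w|)^{-3}$. For $H_1$ near $\kappa=0$, use the maximum principle.

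Laplace inversion on the imaginary axis gives $H_i(w)=\int_0^\infty A_i(y)e^{-yw}dy$, with $A_i$ real and $|A_i|+|A_i'|\le CM$. Substituting $y=u^2/4\theta'^2$, we obtain
$$f(\kappa)=\int_0^\infty\big(\alpha_0(u)+\kappa\alpha_1(u)\big)\,u\,G(u\kappa)\,du,\qquad|\alpha_i|+|\alpha_i'|\le CM(1+u)e^{-u^2/4\theta'^2}.\tag{10}$$

Fix $\theta''\in(\theta',\theta)$. Let $\phi^\circ(\kappa)=F_{|s(\zeta,b)|}(m(\zeta,b)\kappa+b)$, where $(\zeta,b)$ has the initial law. We next construct $A(\zeta,b)$, supported in $|\zeta|\le L^2$, such that
$$\mathbb EA^2\prec M^2\qquad\text{and}\qquad\|\mathbb E[A\phi^\circ]-f\|_2/M\ \text{ is negligible}.\tag{11}$$

**Step 2: case (I).** Put $u=m(\zeta,b)/\sqrt\nu$. By (2), there is a fixed interval $I$ such that, for $b\in I$, the conditional law of $u$ is centered Gaussian with standard deviation in $[\theta'',2\theta]$. The density $q(u,b)$ of $(u,b)$ is then at least $c'e^{-u^2/2\theta''^2}$ on $\mathbb R\times I$.

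For $0\le u\le L$ and $b\in I$, we have $0\le s^2-1\le d^{-c/2}$. Lemma B.2, applied at fixed $u$, gives functions $\psi_{0,u}$ and $\psi_{1,u}$. Set
$$A=\frac{u\alpha_0(u)\psi_{0,u}(b)-\alpha_1(u)\psi_{1,u}(b)}{q(u,b)}\,\mathbf 1_{0\le u\le L,\ b\in I}.$$
Since $G'(u\kappa)=-u\kappa G(u\kappa)$, the mean $\mathbb E[A\phi^\circ]$ reproduces (10), up to the error in Lemma B.2 and the tail $u>L$. Both are negligible after division by $M$. Because $\theta'<\theta''$,
$$\mathbb EA^2\le C^DM^2\int_0^\infty(1+u)^4e^{-u^2/2\theta'^2+u^2/2\theta''^2}du\prec M^2.$$

**Step 3: case (II).** Let $S(y)=F(\sqrt\nu y)$. Then $\phi^\circ=S(U\kappa)$ for erf, and $\phi^\circ=sS(U\kappa)$ for ReLU. In the two cases, respectively,
$$\kappa G(u\kappa)=\sqrt{\pi/2}\;\partial_uS(u\kappa),\qquad G(u\kappa)=\sqrt{2\pi}\,(1-u\partial_u)S(u\kappa).$$
Integration by parts in (10) gives $f(\kappa)=\int_0^\infty\alpha(u)S(u\kappa)\,du$, with $|\alpha|\le CM(1+u)^3e^{-u^2/4\theta'^2}$.

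Suppose the half-line in (P3) is the positive one. Otherwise apply the argument to $-U$ and $f(-\cdot)$. Each $u\in[0,L]$ equals $U(\zeta)$ for some $|\zeta|\le(u+C_\epsilon)/(\theta-\epsilon)$. By the area formula and $|U'|\le L^C$, the law $\mathsf P$ of $U$, restricted to $|\zeta|\le L^2$, dominates $L^{-C}e^{-u^2/2\theta''^2}du$ on $[0,L]$.

Let $A$ be the density of $\alpha\mathbf 1_{[0,L]}\,du$ with respect to $\mathsf P$, evaluated at $U(\zeta)$. For ReLU, divide it by $s$. Then (11) follows as in Step 2. For the linear function, use
$$\kappa=2\int_0^1\big(S(u\kappa)-S(-u\kappa)\big)\,du$$
and the fact that $\mathsf P$ dominates $L^{-C}du$ on $[-1,1]$.

**Step 4: sampling.** Take $a_j=A(a_j^0,b_j)$, and let $\phi_j^\circ$ be the corresponding copies of $\phi^\circ$. On the support of $A$ we have $\|\phi^\circ\|_2\le CL^2$. Independence gives
$$\mathbb E|a|^2\prec M^2,\qquad\mathbb E\Big\|\frac1p\sum_ja_j\phi_j^\circ-\mathbb E[A\phi^\circ]\Big\|_2^2\prec\frac{M^2}p.$$
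Apply Markov's inequality, which also allows a union bound over $L^{O(1)}$ functions. By (3), $\max_j\|\bar\phi_j-\phi_j^\circ\|_2\prec p^{-1/2}$. Together with (9), this completes the proof. ∎

**Lemma D.3 (Cost of a large readout).** After one step, $|a|^2/p+\delta^2\prec R(a)$, uniformly in $a$.

*Proof.* Put $z_0=e$ and $z_j=w_j^\perp/s_j$. The vector $e$ is independent of $W^0$. By Lemma 3.1(2), w.h.p. $|z_i^\top z_j|\le d^{-c/3}$ for $i\ne j$. For $\ell\ge\ell_0=\lceil6/c\rceil$, Gershgorin's theorem then gives $((z_i^\top z_j)^\ell)_{i,j}\succeq I/2$.

Given $\kappa$, the residual $y-f_a$ is a sum of functions of the individual variables $z_j^\top x$. Expand each in Hermite polynomials and keep the degrees $\ell\ge\ell_0$. This yields
$$R(a)\ge\frac1{2p^2}\sum_{j\ge1}a_j^2\,\mathbb E\,V(m_j\kappa+b_j,s_j),$$
where $V(y,s)$ is the squared Gaussian distance of $\sigma(y+s\,\cdot)$ from the polynomials of degree below $\ell_0$. The function $V$ is continuous and positive. Also $|m_j\kappa|\le1$ with probability at least $c'/L$. Hence $R(a)\ge c'|a|^2/(pL)$.

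Finally, $\mathbb E[y\,e^\top x]=c_\star\delta$ and $\mathbb E[\bar f_a\,e^\top x]=0$. By (9), $c_\star\delta\le R(a)^{1/2}+C|a|/\sqrt p$. ∎

## E Outliers: proof of Theorem 4.2

**Upper bound.** Write $\Phi=\bar\Phi+\tilde\Phi$, where $\bar\Phi_{\mu j}=\bar\phi_j(\kappa_\mu)$ and $\kappa_\mu=\hat v^\top x_\mu$. Condition on the $\kappa_\mu$. For unit vectors $u,u'$, the variable $u^\top\tilde\Phi u'$ is a centered $C\|W^\perp\|_{\rm op}$-Lipschitz function of the remaining Gaussian coordinates. Gaussian concentration and a net argument give, w.h.p.,
$$\|\tilde\Phi\|_{\rm op}\le C\|W^\perp\|_{\rm op}(\sqrt n+\sqrt p)\le\tfrac12\sqrt{n\tau},\tag{12}$$
provided $C_0$ is large enough.

Fix $1/2<\beta<\beta'$, $h<\pi/4$ and $\epsilon>0$. W.h.p. $\max_\mu|\kappa_\mu|\le C\sqrt L$, so every sample has $|t|\le\beta\log L$. Consider the vector-valued function $H(t)=\chi(t)(\bar\phi_j(\kappa(t)))_{j\le p}$ and its periodization $\sum_{l\in\mathbb Z}H(t+2lt_2)$. By (7) and Proposition D.1, the periodization agrees with the rows of $\bar\Phi$ at the sample points, up to a negligible error.

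By Poisson summation and a contour shift, its Fourier coefficient at frequency $\xi\in(\pi/t_2)\mathbb Z$ has Euclidean norm $O_\prec(\sqrt p\,e^{-h|\xi|})$. Keep the frequencies $|\xi|\le\Lambda$, where $2h\Lambda=(1-\omega+\epsilon)L$. The squared error in each row is then $O_\prec(d^{\omega-\epsilon})$, which is below $\tau/4$.

Thus $\Phi$ is within $\sqrt{n\tau}$, in operator norm, of a matrix of rank at most $2\Lambda t_2/\pi+1$. Consequently,
$$\mathcal N(\tau)\le\frac{\beta'(1-\omega+\epsilon)}{\pi h}L\log L+1.$$
Let $\beta'\downarrow1/2$, $h\uparrow\pi/4$ and $\epsilon\downarrow0$.

In case (II), the $\bar\phi_j$ are odd for erf. For ReLU they are even after removing the rank-one term $m_j\kappa/2$. Only sines or only cosines are needed, and the bound is halved.

**Lower bound.** Fix $0<\beta<1/2$, $h\in(\pi/4,\pi/2)$ and a small $\epsilon>0$. Put $t_0=\beta\log L$ and $2h\Lambda=(1-\omega-\epsilon)L$. Let $f_1,\dots,f_r$ be the functions of $\kappa$ given by
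$$\frac{\cos(\pi kt/t_0)}{\cosh^6t},\qquad\frac{\sin(\pi kt/t_0)}{\cosh^6t},\qquad1\le k\le\Lambda t_0/\pi.$$
In case (II), keep only those of the required parity.

Restrict the Gaussian integral to $|t|\le t_0$ and use trigonometric orthogonality. The Gram matrix of the $f_k$ is then at least $e^{-CL^{2\beta}}I=d^{-o(1)}I$. These functions are bounded and $r\le L^2$, so their empirical Gram matrix differs from it by $O_\prec(n^{-1/2})$.

Proposition D.2 applies with $M=Ce^{h\Lambda}$ and gives readouts $a^{(k)}$. Let $B$ have columns $a^{(k)}/p$. By Markov's inequality over $\mathcal D_1$,
$$\|B\|_F^2+\frac1n\big\|\Phi B-(f_k(\kappa_\mu))_{\mu,k}\big\|_F^2\prec\frac{M^2}p\prec d^{-\omega-\epsilon}.$$
Hence, w.h.p., the singular values satisfy $\mathsf s_r(\Phi B)^2/n\ge d^{-\epsilon/4}$ and
$$\frac{\mathsf s_r(\Phi)^2}n\ge\frac{\mathsf s_r(\Phi B)^2}{n\|B\|_{\rm op}^2}\ge d^{\omega+\epsilon/2}>\tau.$$
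So $\mathcal N(\tau)\ge r$. In case (I), $r\sim\frac{\beta(1-\omega-\epsilon)}{\pi h}L\log L$, and in case (II) it is half of this. Let $\beta\uparrow1/2$, $h\downarrow\pi/4$ and $\epsilon\downarrow0$. ∎

## F Generalization Error

**Lemma F.1 (Ridge regression).** Let $J=\min_a\{R(a)+\lambda|a|^2/n\}$ and $\bar a=\mathbb E_{\mathcal D_1}\hat a$. W.h.p.,
$$R(\bar a)\le\varepsilon_{\rm gen}\le(1+L^2/\lambda)^2J+\text{negligible},\qquad|\bar a|^2\le nJ/\lambda.$$

*Proof.* The expected minimum of the training objective is at most $nJ$. This and Jensen's inequality give the bounds on $\bar a$.

For the upper bound on $\varepsilon_{\rm gen}$, let $\phi(x)=p^{-1/2}\sigma(Wx+b)$. Fit the ridge estimator on $n+1$ samples, with residuals $r_\mu$. By the Sherman–Morrison formula, the leave-one-out residual at $\mu$ has modulus at most $(1+\|\phi(x_\mu)\|^2/\lambda)|r_\mu|$. Exchangeability gives
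$$\varepsilon_{\rm gen}\le\mathbb E\Big[\big(1+\max_\mu\|\phi(x_\mu)\|^2/\lambda\big)^2\frac1{n+1}\sum_\mu r_\mu^2\Big].$$
Comparison with a fixed readout gives $\mathbb E\sum_\mu r_\mu^2\le(n+1)J$. Comparison with zero gives $\sum_\mu r_\mu^2\le\sum_\mu y_\mu^2$.

Since $\|W\|_F^2\le Cp$ w.h.p., the variable $\|\phi(x)\|$ is sub-Gaussian with bounded norm. The event $\max_\mu\|\phi(x_\mu)\|>L$ thus has negligible probability. By Cauchy–Schwarz, its contribution is negligible too. ∎

### F.1 Proof of Theorem 4.4

**Upper bounds.** Put $h_g=\pi\gamma/4$, and choose $0<h<h_g$ and $h'\in(\pi/4,\pi/2)$. The link is holomorphic and $O(e^{C|\kappa|})$ on $\Omega_h$. Apply Lemma B.3 to $g$, with $\beta=2/3$, $\beta'=5/6$ and $\Lambda=\log N/(2h')$.

Here $M_0=e^{CL^{5/6}}\prec1$. The norm $\|(1-\chi_0)g\|_2$ is negligible, since $\mathbb P(|Z|>c'L^{2/3})$ is. We obtain $\tilde f$ with $\|\tilde f-g\|_2^2\prec N^{-h/h'}$, to which Proposition D.2 applies with $M^2\prec N^{1-h/h'}$. For ReLU in case (II), do this for the even part of $g$ and add the linear part separately.

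The resulting readout satisfies
$$R(a)+|a|^2/N\prec N^{-h/h'}+\delta^2.$$
Letting $h\uparrow h_g$ and $h'\downarrow\pi/4$ gives
$$J\prec N^{-\gamma}+\delta^2.\tag{13}$$
Lemma F.1 now bounds $\varepsilon_{\rm gen}$. The same construction, with $p$ in place of $N$, bounds $\min_aR(a)$.

**The obstruction from a pole.** We claim that for $d^c\le N'\le d^C$, uniformly in $a$,
$$N'^{-\gamma}\prec\|g-\bar f_a\|_2^2+|a|^2/N'.\tag{14}$$
If $\gamma=1$, this follows from $\|g\|_2\le\|g-\bar f_a\|_2+O_\prec(|a|)$, a consequence of Proposition D.1.

If $\gamma<1$, choose a pole $z$ of $g'$ with $\operatorname{Im}t(z)=h_g$, where $t(\kappa)=\operatorname{arcsinh}(\theta\kappa)$. Take $h\in(h_g,\pi/4)$ with no pole on $\partial\Omega_h$. Take a polynomial $q$ such that $z$ is the only pole of $qg'$ in $\Omega_h$, and is simple. Define
$$\psi(\kappa)=q(\kappa)\exp\big(-\kappa^2/2+i\Lambda t(\kappa)\big),\qquad\Lambda=\frac{\log N'}{2h}.$$
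Integration by parts and Cauchy–Schwarz give
$$\Big|\int_{\mathbb R}\psi\,(g-\bar f_a)'\,d\kappa\Big|\le C(1+\Lambda)\|g-\bar f_a\|_2.$$

Move the contour to $\operatorname{Im}t=h$. This is allowed because $\operatorname{Re}\kappa^2\ge c'|\kappa|^2-C$ on $\Omega_h$. The residue at $z$ has modulus $c'e^{-\Lambda h_g}$. On the new contour, the integral of $\psi g'$ is $O(e^{-\Lambda h})$. The integral of $\psi\bar f_a'$ is $O_\prec(|a|e^{-\Lambda h})$, by integration by parts and Proposition D.1. Therefore
$$N'^{-h_g/h}\prec\|g-\bar f_a\|_2^2+(1+|a|^2)/N'.$$
Since $h_g<h$, the term $1/N'$ can be absorbed on the left. Letting $h\uparrow\pi/4$ proves (14).

**Lower bounds.** Combine (14) at $N'=p$ with (9) and Lemma D.3. This gives $p^{-\gamma}+\delta^2\prec R(a)$ for every $a$. It settles $\min_aR(a)$, and also $\varepsilon_{\rm gen}$ when $p=O(n)$.

It remains to show that $N^{-\gamma}\prec\varepsilon_{\rm gen}$ when $\gamma<1$ and $n=O(p)$. Fix $\epsilon>0$. If $\delta^2\ge N^{-\gamma-\epsilon}$, Lemma D.3 already gives $N^{-\gamma-\epsilon}\prec\varepsilon_{\rm gen}$. Otherwise, (13) and Lemma F.1 give $|\bar a|^2\prec N^{1-\gamma}$. Applying (14) to $\bar a$ with $N'=N^{1+\epsilon}$, and using (9), we get
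$$N^{-\gamma-\gamma\epsilon}\prec\varepsilon_{\rm gen}+N^{-\gamma-\epsilon}.$$
The last term is absorbed because $\gamma<1$. Since $\epsilon$ is arbitrary and $\delta^2\asymp d/n_0$, the theorem follows. ∎

### F.2 Proof of Theorem 4.5

**Lower bound.** Let $h<\pi/4$. By Proposition D.1, $\mathcal U\bar f_a$ is holomorphic and rapidly decaying on $|\operatorname{Im}t|\le h$. Its $L^2$ norm on both boundary lines is $O_\prec(|a|)$. A contour shift and Plancherel's theorem give $\|(1-P_\Lambda)\mathcal U\bar f_a\|_{L^2(dt)}\prec|a|e^{-h\Lambda}$. By (9),
$$R(a)^{1/2}\ge\mathcal T(\Lambda)^{1/2}-O_\prec(|a|e^{-h\Lambda})-C\delta.\tag{15}$$

Since $J\le\|g\|_2^2$, Lemma F.1 gives $|\bar a|^2\prec n$ and $R(\bar a)\prec1$. Lemma D.3 then gives $|\bar a|^2\prec p$. Take $\Lambda=(2/\pi+\epsilon)\log N$, and choose $h$ with $h(2/\pi+\epsilon)>1/2$. Both error terms in (15) are then polynomially small in $d$ at $a=\bar a$, which proves the bound.

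A minimizer of $R$ has $|a|^2\prec p$ by Lemma D.3. The same argument applies to it, with $p$ in place of $N$.

**Upper bound.** Let $\Lambda_0=(2/\pi-\epsilon)\log N$ and $f=\mathcal U^{-1}P_{\Lambda_0}\mathcal Ug$, so that $\|f-g\|_2^2=\mathcal T(\Lambda_0)$. Choose $h=h'\in(\pi/4,\pi/2)$ with $h(2/\pi-\epsilon)<1/2$. Take $\beta=1/6$ and $\beta'=1/3$. On the rectangle of Lemma B.3,
$$|f|\le C\sqrt{\Lambda_0}\,e^{h\Lambda_0}e^{CL^{2/3}}\le N^{1/2-c'}.$$

Apply that lemma with $\Lambda$ a large multiple of $L$, and then apply Proposition D.2. We obtain a readout for which $|a|^2/N$ and $\|f_a-(\chi_0f)(\hat v^\top\cdot)\|_2$ are polynomially small. Moreover,
$$\|\chi_0f-g\|_2\le\|f-g\|_2+\|(1-\chi_0)g\|_2\le\mathcal T(\Lambda_0)^{1/2}+e^{-c'L^{1/3}}.$$
Thus $J\le\mathcal T(\Lambda_0)+Ce^{-c'L^{1/3}}$. Lemma F.1 completes the proof, since $L^2/\lambda\to0$.

For ReLU in case (II), treat the linear part separately. The even part has no larger $\mathcal T$, by orthogonality of the two parities. Replacing $N$ by $p$ gives the bound on $\min_aR(a)$. ∎

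### F.3 Proof of Theorem 4.6

Propositions D.1 and D.2 and Lemma F.1 use only (P1)–(P3). These hold with $\theta_T$ by Lemma 3.3. The proofs above use two further one-step facts.

The first is $\|W^\perp\|_{\rm op}\le C$, in (12). When $\omega>0$, the bound $\|W^\perp\|_{\rm op}\prec1$ suffices there.

The second is Lemma D.3, which the stated conclusions do not need. The last paragraph of F.1 does not use it when $\delta=0$. In F.2, the bound $|\bar a|^2\prec n$ suffices when $n\asymp p$. ∎

### F.4 Proofs of Corollaries 5.2 and 5.3

For Corollary 5.2, let $\kappa(t^{(i)})=\kappa_i$. The distribution $(\mathcal Ug)''$ is an $L^2$ function plus point masses at the $t^{(i)}$, with weights
$$j_i=J_i\,\varphi(\kappa_i)^{1/2}\kappa'(t^{(i)})^{3/2}.$$
Hence $\widehat{\mathcal Ug}(\xi)=-\xi^{-2}\big(\sum_ij_ie^{-\mathrm i\xi t^{(i)}}+r(\xi)\big)$ with $r\in L^2$. The oscillating cross terms and the terms containing $r$ contribute $o(\Lambda^{-3})$ to $\mathcal T(\Lambda)$. Therefore
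$$\mathcal T(\Lambda)=\frac{\sum_ij_i^2+o(1)}{3\pi\Lambda^3}.$$
Use $\kappa'^2=\kappa^2+\theta^{-2}$, and apply Theorem 4.5 with $K=4$ and $\epsilon\downarrow0$.

For Corollary 5.3, the proofs of Lemmas 3.1 and D.3 use only that the $a_j^0$ are independent, centered and sub-Gaussian. When they are bounded, Proposition D.1 holds with *any* $\theta>0$ in Definition 4.1. The lower bound in F.1 then gives $p^{-\gamma}\prec\min_aR(a)$, with $\gamma=\frac4\pi\arcsin(\pi\theta/2)$, for every small $\theta$. Let $\theta\downarrow0$. ∎
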